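\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Dmax}{\Delta_{\max}}
\allowdisplaybreaks

\title{A Short Proof of the Gap-Free Regret Bound\\ for Efficient Matroid Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Perrault, Perchet, and Valko (2019): \emph{matroid semi-bandits} with $n$ arms and rank $m$ admit an efficient algorithm with gap-free regret $\cO(\sqrt{n\log^2(m)T\log T})$. The original argument goes through submodular maximization and imports a multivariate regret analysis. Ours takes half a page and rests on the scalar Chernoff bound. It shows that a \textsc{MOSS} index, with averages refreshed at powers of two, has regret at most $20\sqrt{nmT}$ after initialization. This needs one linear maximization per round, and holds for every action set and every dependence between arms. We also give a separate, self-contained proof for the original algorithms, in which $\log^2 m$ improves to $\log m$.
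\end{abstract}

\section{Introduction}
In a stochastic bandit problem \citep{robbins}, an \emph{agent} repeatedly chooses among $n$ arms whose mean rewards it does not know. Its \emph{regret} is the expected reward that this ignorance costs over $T$ rounds. In \emph{combinatorial semi-bandits}, each choice is a feasible set of at most $m$ arms, called an \emph{action}, and the agent sees the reward of every arm in that set. A regret bound is \emph{gap-free} if it does not deteriorate when suboptimal actions come close to the best one.

When the actions are the bases of a matroid, \citet{kveton} obtained the gap-free bound $\cO(\sqrt{nmT\log T})$ with an efficient algorithm. \citet{ppv} replaced $m$ by $\log^2 m$ for multivariate sub-Gaussian rewards, on both bases and independent sets. Their proof has three stages. A theorem on polymatroids shows that the exploration bonus of \textsc{ESCB} \citep{combes} is submodular. Two matroid exchange theorems then give approximation guarantees for \textsc{LocalSearch} and \textsc{Greedy}. Finally, the regret bound is imported from \citet{dpcov}, whose analysis combines multivariate peeling, the method of mixtures, and a count of events at many scales.

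This raises two questions: 1$^\circ$ \emph{Does the theorem need any of these stages?} and 2$^\circ$ \emph{If one keeps the original algorithms, how much of the machinery is needed?}

\paragraph{Our contributions}
The answer to the first question is no. Since the theorem concerns large $T$, it suffices to remove $\log T$ from $\sqrt{nmT\log T}$ and leave $m$ in place, and this can be done one arm at a time. Theorem~\ref{thm:main} gives a stronger regret bound, under weaker assumptions and at no greater computational cost. Its whole proof is Appendix~\ref{app:main}. It uses no submodularity, exchange theorem, multivariate concentration, maximal inequality, or classification of actions by their gaps.

Section~\ref{sec:escb} answers the second question, so that the theorem is also proved when read as a statement about the particular algorithms of \citet{ppv}. There, one Lagrange multiplier replaces the polymatroid theorem, the augmentation axiom replaces the exchange theorems, and a single threshold replaces the multiscale count. The first proof uses nothing from that section.

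\paragraph{Related work}
Our index is a variant of \textsc{MOSS} \citep{moss} in its anytime form \citep{dpany}. Bounding the underestimation and overestimation errors separately in expectation is the method of \citet{ghms} for $m=1$; see also \citet{bubeckliu}. Geometric update schedules go back at least to \textsc{UCB2} \citep{ucb}. What we add is that this method passes to semi-bandits without loss, and that dyadic updates reduce all its estimates to one elementary inequality.

The closest semi-bandit result is that of \citet{cmoss}. For a cardinality constraint with $m\le n/2$, bounded rewards, and a known horizon, they bound the regret of a \textsc{MOSS} index by $\cO(\log(m)\sqrt{nmT})$, by sorting the suboptimal actions into about $\log m$ classes. The rate $\sqrt{nmT}$ itself is known for bounded rewards, even adversarial ones. \citet{abl} reach it by mirror descent, which solves a convex program at each round. \citet{chenhonda} reach it on matroid bases by perturbing the leader, with an expected cost of $\cO(n^2\log n)$ per round. These results do not cover the unbounded rewards of Theorem~\ref{thm:ppv}, and the last two do not give its running time. \citet{cuvelier} analyze an approximate \textsc{ESCB} on further action sets, with the same kind of counting argument as \citet{dpcov}.

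\section{Background}
We write $[n]\triangleq\{1,\dots,n\}$, $x^+\triangleq\max\{x,0\}$, and $\log^+x\triangleq(\log x)^+$. For $w\in\R^n$ and $A\subset[n]$, let $w(A)\triangleq\sum_{i\in A}w_i$. We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ to $A+x$ and $A-x$.

A \emph{matroid} on $[n]$ is a non-empty family $\cI$ of \emph{independent} sets that is closed under taking subsets and satisfies the \emph{augmentation axiom}: if $A,B\in\cI$ and $|A|>|B|$, then $B+x\in\cI$ for some $x\in A\setminus B$. Its maximal sets, the \emph{bases}, form a family $\cB$. The greedy algorithm maximizes a linear function over $\cI$ or $\cB$ \citep{edmonds}. Counting an independence test as one step, it takes time $\cO(n\log n)$ by sorting, or $\cO(mn)$ by repeated scans, where $m$ is the size of a basis.

\subsection{Stochastic Combinatorial Semi-Bandits}
Let $\cA$ be a family of subsets of $[n]$ with maximum cardinality $m$. We discard arms that belong to no action. The reward vectors $\bX_1,\bX_2,\dots$ are i.i.d.\ copies of a vector $\bX\in\R^n$ with mean $\mu^\star$. At round $t$, the agent chooses $A_t\in\cA$ from its past observations and then sees $X_{i,t}$ for $i\in A_t$. With $A^\star\in\argmax_{A\in\cA}\mu^\star(A)$, put
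\[
\Delta(A)\triangleq\mu^\star(A^\star)-\mu^\star(A),\qquad
\Dmax\triangleq\max_{A\in\cA}\Delta(A),\qquad
R_T\triangleq\E\sum_{t=1}^T\Delta(A_t).
\]
We consider three reward classes, each contained in the next:
\begin{itemize}
\item[(a)] the $X_i$ are independent and lie in $[-1,1]$;
\item[(b)] $\E e^{\sum_i\lambda_i(X_i-\mu_i^\star)}\le e^{\|\lambda\|_2^2/2}$ for all $\lambda\in\R^n$;
\item[(c)] $\E e^{\lambda(X_i-\mu_i^\star)}\le e^{\lambda^2/2}$ for all $i\in[n]$ and $\lambda\in\R$.
\end{itemize}

Let $N_{i,t}$ count the plays of arm $i$ in the first $t$ rounds. For the analysis, fix $T$ and list the observations of arm $i$ up to round $T$, followed by $X_{i,T+1},X_{i,T+2},\dots$. Because $A_t$ is chosen before $\bX_t$ is drawn, this list is i.i.d.\ with the law of $X_i$. Let $\hat\mu_i(s)$ be the average of its first $s$ entries. Under (c), the Chernoff bound reads, for either sign,
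\begin{equation}\label{eq:chernoff}
\PP\big(\pm(\hat\mu_i(s)-\mu_i^\star)>x\big)\le e^{-sx^2/2},\qquad x\ge0.
\end{equation}

All algorithms below begin with a deterministic \emph{initialization}: while some arm is unobserved, play an action with as many unobserved arms as possible. This takes one linear maximization per round, lasts at most $n$ rounds, and costs at most $n\Dmax$ in regret. From now on, $\sum_t$ ranges over the rounds $t\le T$ after the initialization.

\subsection{Upper and Lower Bounds}
The result to be proved is the following.

\begin{theorem}[\citealp{ppv}, Theorem~4]\label{thm:ppv}
Let $\cA=\cI$ (resp., $\cA=\cB$) for a matroid, and assume (b). There is an algorithm with per-round complexity $\cO(m^2n\log(mt))$ (resp., $\cO(mn)$) such that
\[
R_T=\cO\Big(\sqrt{n\log^2(m)\,T\log T}\Big).
\]
\end{theorem}

Here $\log m$ is read as $\max\{1,\log m\}$. The $\cO$ in the regret bound hides a universal factor and, as in Section~3.1 of \citet{ppv}, an additive term that does not depend on $T$. In both of our proofs, that term depends only on $n$, $m$, and $\Dmax$.

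\begin{remark}\label{rk:lower}
The additive term cannot be dropped. For $n\ge2m$ and $T\ge n$, the worst-case regret of every algorithm is $\Omega(\sqrt{nmT})$: place an independent copy of the $\lfloor n/m\rfloor$-armed construction of \citet{exp3} on each of the $m$ blocks of a partition matroid. So the displayed rate alone can bound the regret only when $\log^2(m)\log T$ is at least of order $m$.
\end{remark}

\section{An Efficient Algorithm for General Constraints}\label{sec:main}
Let $\cD\triangleq\{1,2,4,\dots\}$, and let $s_{i,t}$ be the largest element of $\cD$ that does not exceed $N_{i,t-1}$. We give arm $i$ the index
\[
U_{i,t}\triangleq\hat\mu_i(s_{i,t})+b_t(s_{i,t}),\qquad\text{where}\qquad
b_t(s)\triangleq\sqrt{\frac2s\log^+\frac{mt}{ns}}.
\]
Algorithm~\ref{algo:main} maximizes the total index, and does not need to know $T$. For each arm, it stores a counter, a running sum, and the average recorded when the counter last reached a power of two.

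\begin{algorithm}[H]
\caption{\textsc{MOSS} with dyadic updates.}\label{algo:main}
\begin{algorithmic}
\STATE Run the initialization.
\STATE At each later round $t$, play $A_t\in\argmax_{A\in\cA}\sum_{i\in A}U_{i,t}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every action set $\cA$, under (c), Algorithm~\ref{algo:main} satisfies
\[
R_T\le20\sqrt{nmT}+n\Dmax\qquad\text{for all }T\ge1.
\]
Each round takes $\cO(n)$ operations and one linear maximization over $\cA$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The index is allowed to fall below the true mean, and we pay only the expected shortfall. Expectations add over arms whatever their dependence, so neither the joint law of the rewards nor the shape of $\cA$ enters.

\begin{proof}[Theorem~\ref{thm:main} implies Theorem~\ref{thm:ppv}]
Class (b) is contained in (c). On both $\cI$ and $\cB$, a round takes time $\cO(n\min\{m,\log n\})$. If $\log^2(m)\log T\ge m$, then $\sqrt{nmT}\le\sqrt{n\log^2(m)T\log T}$. Otherwise $T\le e^m$, and $\sqrt{nmT}\le\sqrt{nme^m}$, which does not depend on $T$.
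\end{proof}

In particular, with no additive term beyond the initialization, we obtain the rate of Theorem~\ref{thm:ppv} on the whole range of horizons allowed by Remark~\ref{rk:lower}.

\section{The Original Algorithms for Matroid Constraints}\label{sec:escb}
We now prove Theorem~\ref{thm:ppv} for the algorithms of \citet{ppv}. Let $\bar\mu_{i,t-1}\triangleq\hat\mu_i(N_{i,t-1})$ and $L_t(A)\triangleq\sum_{i\in A}\bar\mu_{i,t-1}$. These algorithms approximately maximize $L_t+F_t$, where
\[
F_t(A)\triangleq\max\Big\{\delta(A):\ 0\le\delta_i\le r-\bar\mu_{i,t-1},\ \
\sum_iN_{i,t-1}\,d(\bar\mu_{i,t-1},\bar\mu_{i,t-1}+\delta_i)\le\beta_t\Big\}
\]
and $\beta_t\triangleq c(\log t+m)$. They leave the universal constant $c$ unspecified, and we fix any $c\ge4$.\footnote{They also collect the first observations by giving unobserved arms the largest possible bonus. Our analysis covers that convention: discard the at most $n$ rounds in which such an arm is played, and omit unobserved arms from Lemma~\ref{lem:cover}, since they contribute nothing to the constraint.} There are two variants.
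\begin{itemize}
\item \textsc{ESCB}, under (b), has $r=\infty$ and $d(x,y)=(x-y)^2/2$.
\item \textsc{ESCB-KL}, under (a), has $r=1$ and $d(x,y)=\mathrm{kl}\big(\frac{1+x}2,\frac{1+y}2\big)$, the Bernoulli divergence. For \textsc{LocalSearch}, the linear term $\sum_{i\in A}N_{i,t-1}^{-2}$ is added to $F_t(A)$ to make it positive on non-empty sets.
\end{itemize}
In both variants $d(x,y)\ge(x-y)^2/2$, by Pinsker's inequality in the second. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:bonus}
F_t(A)\le\sqrt{2\beta_t\sum_{i\in A}N_{i,t-1}^{-1}}+\sum_{i\in A}N_{i,t-1}^{-2}.
\end{equation}
For \textsc{ESCB}, $F_t(A)$ equals the first term.

\subsection{Submodularity}
A set function $F$ is \emph{submodular} if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$. Equivalently, the gain $F(x\mid A)\triangleq F(A+x)-F(A)$ is non-increasing in $A\not\ni x$. The bonus $F_t$ is non-decreasing and vanishes at $\emptyset$. The next proposition shows that it is submodular; the value $\infty$ encodes the upper bounds on the $\delta_i$.

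\begin{proposition}[\citealp{ppv}, Theorem~1]\label{prop:sub}
Let $g_i:\R_+\to[0,\infty]$ be convex with $g_i(0)=0$. If $F(A)\triangleq\sup\{\delta(A):\delta\in\R_+^n,\ \sum_ig_i(\delta_i)\le1\}$ is finite for all $A$, then $F$ is submodular.
\end{proposition}

The proof, in Appendix~\ref{app:sub}, applies the partial minimization argument of \citet{topkis} to the dual problem.

\subsection{Greedy and Local Search Algorithms}
Let $L$ be linear, let $F$ be non-decreasing and submodular, with $L(\emptyset)=F(\emptyset)=0$, and put $G\triangleq L+F$.

\textsc{Greedy}, used on $\cB$, starts from $\emptyset$. It adds, $m$ times, a new element of largest gain for $G$ among those that preserve independence.

\textsc{LocalSearch}, used on $\cI$, has a parameter $\varepsilon>0$ and requires $F>0$ on non-empty sets. It starts from a maximizer $S_0$ of $L$ over $\cI$. If that maximizer is empty, $S_0$ is instead an independent singleton that maximizes $L$ subject to $G>0$; if there is none, the output is $\emptyset$. The current set $S$ is then changed by one deletion, addition, or swap within $\cI$, for as long as some such move raises $G$ by more than $\varepsilon F(S)/m$.

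\begin{proposition}[\citealp{ppv}, Theorems~2 and~3]\label{prop:approx}
The output $S$ satisfies
\begin{equation}\label{eq:approx}
L(S)+\kappa F(S)\ge L(O)+F(O)\qquad\text{for all }O\in\cA,
\end{equation}
with $\kappa=2$ for \textsc{Greedy} and $\kappa=2(1+\varepsilon)$ for \textsc{LocalSearch}. The latter makes at most $\log\rho/\log(1+\varepsilon/m)$ moves, where $\rho\triangleq\max_{A\in\cI}F(A)/F(S_0)$.
\end{proposition}

The proof is in Appendix~\ref{app:approx}. For \textsc{Greedy}, it is the classical argument for the bound of \citet{fnw}, with $L$ carried along. For \textsc{LocalSearch}, we show that $S$ exactly maximizes a linear function, by the level-set argument familiar from the greedy theorem \citep{edmonds}. Marginal gains also serve as linear weights in the local search of \citet{bf}.

\subsection{Regret Bound}
\begin{theorem}\label{thm:escb}
In either variant, suppose that after the initialization $A_t$ satisfies \eqref{eq:approx} for $L_t$ and $F_t$. Then, for all $T\ge1$,
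\[
R_T\le3\sqrt{nmT}+\kappa\Big(3+\sqrt{\log(1+m)}\Big)\sqrt{2\beta_TnT}+2\kappa n+(n+c_m)\Dmax,
\]
where $c_m\triangleq\sum_{t\ge1}(2+2\log t)^{2m}t^{-2}<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:escb}. To deduce Theorem~\ref{thm:ppv}, take $\varepsilon=1$, so that $\kappa\le4$. For $T\ge e^m$, the bound is $\cO(\sqrt{n\log(1+m)T\log T})$ plus a term independent of $T$. For smaller $T$, we have $R_T\le e^m\Dmax$.

For the complexity, an evaluation of $F_t$ counts as one step, as in \citet{ppv}. \textsc{Greedy} takes $\cO(mn)$ steps, and so does each move of \textsc{LocalSearch}. For \textsc{ESCB}, the closed form of $F_t$ gives $\rho\le\sqrt{mt}$. For \textsc{ESCB-KL}, we have $t^{-2}\le F_t\le3m$ on non-empty actions, so $\rho\le3mt^2$. Hence there are $\cO(m\log(mt))$ moves, and a round costs $\cO(m^2n\log(mt))$.

\section{Discussion}
The gap-free bound of Theorem~\ref{thm:ppv} follows from estimates on single arms, and the matroid serves only to make linear maximization fast. The joint law of the rewards still matters for gap-dependent regret on general action sets \citep{dpcov}, and we claim no gap-dependent bound for Algorithm~\ref{algo:main}. We have not revisited the budgeted extension of \citet{ppv}, which is a separate result.

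\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
A non-increasing function $h\ge0$ satisfies $s\,h(s)\le2\int_{s/2}^sh$. Summing gives Cauchy's condensation inequality,
\begin{equation}\label{eq:cond}
\sum_{s\in\cD}s\,h(s)\le2\int_0^\infty h,\qquad\text{and in particular}\qquad
\sum_{s\in\cD}s\,e^{-sx^2/2}\le\frac4{x^2}.
\end{equation}
Since $A_t$ maximizes the total index and $b_t\le b_T$,
\[
\Delta(A_t)\le\sum_{i\in A^\star}(\mu_i^\star-U_{i,t})^+
+\sum_{i\in A_t}\big(\hat\mu_i(s_{i,t})-\mu_i^\star\big)^+
+\sum_{i\in A_t}b_T(s_{i,t}).
\]
We sum each term over $t$ and take expectations. For the last two, note that arm $i$ is played at most $s$ times while $s_{i,t}=s$.

\emph{First term.} We have $e^{-sb_t(s)^2/2}\le ns/(mt)$. A union bound over $s\in\cD$, with \eqref{eq:chernoff} and \eqref{eq:cond}, gives for $x>0$
\[
\PP(\mu_i^\star-U_{i,t}>x)\le\sum_{s\in\cD}e^{-s(b_t(s)+x)^2/2}
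\le\frac n{mt}\sum_{s\in\cD}s\,e^{-sx^2/2}\le\frac{4n}{mt\,x^2}.
\]
As $\int_0^\infty\min\{1,a^2/x^2\}\,dx=2a$, we get $\E(\mu_i^\star-U_{i,t})^+\le4\sqrt{n/(mt)}$. The sum over $i\in A^\star$ and $t\le T$ is at most $8\sqrt{nmT}$.

\emph{Second term.} Use $z^+\le\eta+(z-\eta)^+$ with $\eta\triangleq2\sqrt{n/(mT)}$. By \eqref{eq:chernoff} and \eqref{eq:cond}, the total is at most
\[
\eta mT+\sum_{i\in[n]}\sum_{s\in\cD}s\int_\eta^\infty\PP\big(\hat\mu_i(s)-\mu_i^\star>x\big)\,dx
\le\eta mT+\frac{4n}\eta=4\sqrt{nmT}.
\]

\emph{Third term.} By \eqref{eq:cond} and the substitution $s=(mT/n)e^{-v}$, the total is at most
\[
n\sum_{s\in\cD}s\,b_T(s)\le2n\int_0^\infty b_T(s)\,ds
=2\sqrt{2nmT}\int_0^\infty\sqrt v\,e^{-v/2}\,dv=4\sqrt{\pi nmT}.
\]
Finally, $8+4+4\sqrt\pi<20$, and the initialization adds at most $n\Dmax$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}
\begin{proof}
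The point $\delta=0$ satisfies $\sum_ig_i(\delta_i)<1$, so Lagrange duality under Slater's condition gives
\[
F(A)=\min_{\lambda\ge0}\Big(\lambda+\sum_{i\in A}h_i(\lambda)\Big),\qquad
h_i(\lambda)\triangleq\sup_{x\ge0,\ g_i(x)<\infty}\big(x-\lambda g_i(x)\big).
\]
Each $h_i$ is non-increasing. Let $\lambda$ and $\lambda'$ be minimizers for $A$ and $B$, with $\lambda\le\lambda'$ by symmetry. Using $\lambda$ for $A\cap B$ and $\lambda'$ for $A\cup B$,
\[
F(A\cap B)+F(A\cup B)\le F(A)+F(B)+\sum_{i\in A\setminus B}\big(h_i(\lambda')-h_i(\lambda)\big)\le F(A)+F(B).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
Telescoping $F(S\cup O)-F(S)$ and $F(S)-F(S\cap O)$ one element at a time, submodularity and monotonicity give
\begin{equation}\label{eq:tele}
\sum_{y\in O\setminus S}F(y\mid S)\ge F(O)-F(S),\qquad
\sum_{x\in S\setminus O}F(x\mid S-x)\le F(S).
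\end{equation}

\emph{Greedy.} Let $S_j$ be the set after $j$ steps. For $j=m,\dots,1$, augment $S_{j-1}$ by an element $o_j$ of $O\setminus\{o_{j+1},\dots,o_m\}$. Since $o_j$ was available at step $j$,
\[
G(S_j)-G(S_{j-1})\ge G(o_j\mid S_{j-1})\ge L(\{o_j\})+F(o_j\mid S),
\]
where $F(o_j\mid S)=0$ if $o_j\in S$. Summing and using \eqref{eq:tele} yields $G(S)\ge G(O)-F(S)$.

\emph{Local search.} If the algorithm finds no $S_0$, then $G(O)\le\sum_{x\in O}G(\{x\})\le0$ and the output $\emptyset$ is optimal. Otherwise, let $\tau\triangleq\varepsilon F(S)/m$ and
\[
w_x\triangleq G(x\mid S-x)+\tau\quad(x\in S),\qquad
w_y\triangleq G(y\mid S)-\tau\quad(y\notin S).
\]
No move gains more than $\tau$. Hence $w_x\ge0$ for $x\in S$, and $w_y\le0$ if $S+y\in\cI$. If $S-x+y\in\cI$, then $G(y\mid S)\le G(y\mid S-x)$ gives $w_y-w_x\le G(S-x+y)-G(S)-2\tau\le0$.

For $\theta>0$, write $A^\theta\triangleq\{i\in A:w_i\ge\theta\}$. Suppose that $|O^\theta|>|S^\theta|$. Then $S^\theta+y\in\cI$ for some $y\in O^\theta\setminus S$. As $w_y>0$, the set $S+y$ is dependent, so $S^\theta\ne S$. Augmenting $S^\theta+y$ from $S$ up to size $|S|$ gives $S-x+y\in\cI$ with $x\notin S^\theta$. Then $w_x<\theta\le w_y$, a contradiction.

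Thus $|O^\theta|\le|S^\theta|$, and integrating over $\theta>0$ gives $w(O)\le w(S)$. With \eqref{eq:tele},
\[
L(O\setminus S)+F(O)-F(S)-m\tau\le w(O\setminus S)\le w(S\setminus O)\le L(S\setminus O)+F(S)+m\tau,
\]
which is \eqref{eq:approx} with $\kappa=2(1+\varepsilon)$.

\emph{Number of moves.} Every visited set $A$ satisfies $L(A)\le L(S_0)$. This is clear if $S_0$ maximizes $L$. Otherwise, $L\le0$ on $\cI$, and $G(A)\ge G(S_0)>0$ forces $G(\{x\})>0$ for some $x\in A$. Then $L(A)\le L(\{x\})\le L(S_0)$. Therefore the potential $G(A)-L(S_0)$ is at most $F(A)$. It starts at $F(S_0)>0$, and each move adds more than $\varepsilon F(A)/m$, so multiplies it by at least $1+\varepsilon/m$. It never exceeds $\rho F(S_0)$, and the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:escb}}\label{app:escb}
We first show that the optimal action is rarely underestimated. The discretization is adapted from \citet{mcp}.

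\begin{lemma}\label{lem:cover}
After the initialization, $\PP\big(L_t(A^\star)+F_t(A^\star)<\mu^\star(A^\star)\big)\le(2+2\log t)^{2m}t^{-2}$.
\end{lemma}

\begin{proof}
Drop the subscript $t-1$. Let $I_i(x)\triangleq d(x,\mu_i^\star)$ for $x<\mu_i^\star$, and $I_i(x)\triangleq0$ otherwise. On the event in question, the vector with entries $\delta_i=(\mu_i^\star-\bar\mu_i)^+$ on $A^\star$, and $0$ elsewhere, is infeasible in the definition of $F_t$. Hence
\begin{equation}\label{eq:bad}
\sum_{i\in A^\star}N_iI_i(\bar\mu_i)>4(\log t+m).
\end{equation}
For \textsc{ESCB-KL}, arms with $\mu_i^\star=\pm1$ are deterministic and contribute zero, so we omit them.

Let $\psi_i$ be the log-moment generating function of $\mathcal N(\mu_i^\star,1)$ for \textsc{ESCB}, and of the $\{-1,1\}$-valued variable with mean $\mu_i^\star$ for \textsc{ESCB-KL}. By (b), or by (a) and convexity of the exponential, $\E e^{\sum_i\lambda_iX_i}\le e^{\sum_i\psi_i(\lambda_i)}$. The function $I_i$ is continuous and non-increasing, and differentiation in $\lambda$ shows that $I_i(x)=\max_{\lambda\le0}(\lambda x-\psi_i(\lambda))$ for $-r<x\le\mu_i^\star$.

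Let $k\triangleq\lceil2\log t\rceil$. For $i\in A^\star$, fix $s_i\in\cD\cap[1,t]$ and integers $k_i\ge0$ with sum $k$. Let $E$ be the event that $N_i\ge s_i$ and $I_i(\bar\mu_i)>k_i/s_i$ whenever $k_i\ge1$. If $E$ is non-empty, then for each such $i$ there is $x_i\in(-r,\mu_i^\star)$ with $I_i(x_i)=k_i/s_i$. Let $\lambda_i\le0$ attain the maximum at $x_i$, and put $\lambda_i=0$ for all other arms. On $E$ we have $\bar\mu_i<x_i$ whenever $k_i\ge1$, so
\[
\prod_{u<t}\exp\sum_{i\in A_u}\big(\lambda_iX_{i,u}-\psi_i(\lambda_i)\big)
=\exp\sum_iN_i\big(\lambda_i\bar\mu_i-\psi_i(\lambda_i)\big)\ge e^k.
\]
Each factor on the left has conditional mean at most $1$ given the past. By Markov's inequality, $\PP(E)\le e^{-k}\le t^{-2}$.

These events cover \eqref{eq:bad}. Indeed, choose $s_i\in\cD$ with $s_i\le N_i<2s_i$. The integers $(\lceil s_iI_i(\bar\mu_i)\rceil-1)^+$ sum to more than $2\log t$, so they can be lowered to integers $k_i\ge0$ with sum $k$. Each $s_i$ and each $k_i$ has at most $2+2\log t$ possible values, and a union bound concludes.
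\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escb}]
Assume $T\ge n$, as otherwise $R_T\le n\Dmax$. The initialization and the events of Lemma~\ref{lem:cover} cost at most $(n+c_m)\Dmax$. In every other round, \eqref{eq:approx} gives
\[
\Delta(A_t)\le\sum_{i\in A_t}(\bar\mu_{i,t-1}-\mu_i^\star)^++\kappa F_t(A_t).
\]
Each arm is played at most once with any given value of its counter. As for the second term in Appendix~\ref{app:main}, and with the same $\eta$, the first sum has expected total at most
\[
\eta mT+n\int_\eta^\infty\sum_{s\ge1}e^{-sx^2/2}\,dx\le\eta mT+\frac{2n}\eta=3\sqrt{nmT}.
\]

For the bonus we use \eqref{eq:bonus}, whose last term totals at most $n\sum_{s\ge1}s^{-2}\le2n$. In its first term, split the counters at $K\triangleq\lceil T/n\rceil\le2T/n$. Apply subadditivity of the square root to the counters up to $K$, and the Cauchy--Schwarz inequality over $t$ to the others:
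\[
\sum_t\sqrt{\sum_{i\in A_t}N_{i,t-1}^{-1}}
\le n\sum_{s=1}^K\frac1{\sqrt s}+\sqrt{T\sum_{i\in[n]}\log\Big(1+\frac{N_{i,T}}K\Big)}
\le3\sqrt{nT}+\sqrt{nT\log(1+m)}.
\]
The last step uses Jensen's inequality and $\sum_iN_{i,T}\le mT\le mnK$. Multiplying by $\kappa\sqrt{2\beta_T}$ and adding the other contributions proves the theorem.
\end{proof}

\end{document}
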